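# A Central Limit Theorem for Hyper Input Convex Neural Networks and Projections of Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximum of $M$ affine functions obeys the central limit theorem once the number of summands exceeds a power of $\log M$. In a Hyper Input Convex Neural Network (HyCNN), $M$ can be exponential in the number $N$ of neurons. We ask whether Gaussian approximation is governed by the pieces or by the neurons, and show that the neurons suffice. For independent sub-exponential summands, $\operatorname{polylog}N$ terms make the network output match its Gaussian counterpart in the increasing convex order, up to a dilation of the input by $1+o(1)$ and a negligible additive error. This holds in every dimension, at every depth and for every convex non-decreasing gate. The theorem also covers linear images of polytopes with $N$ facets. For symmetric summands the rate is optimal up to logarithms. The corresponding statement for semidefinite lifts is false.

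## 1 Introduction

We prove a central limit theorem for the HyCNNs of Hundrieser, Kong and Schmidt-Hieber (2026). It (i) needs a number of summands that is polylogarithmic in the number of neurons, (ii) has no further dependence on dimension, depth or gate, and (iii) extends to projections of polytopes.

**Gaussian approximation of convex functions.** Let $S$ be a normalized sum of $n$ independent vectors in $\mathbb R^d$, and let $Z$ be Gaussian with the same covariance. Comparing $S$ and $Z$ on all convex sets is possible when $n$ exceeds a power of $d$ (Bentkus, 2003). Far fewer summands suffice for intersections of $M$ half-spaces, that is, for sublevel sets of max-affine functions (Harsha, Klivans and Meka, 2012).

For such sets, Chernozhukov, Chetverikov and Kato (2017) obtained the error $(\log^7(Mn)/n)^{1/6}$. It was improved to $(\log^5(Mn)/n)^{1/4}$ by Chernozhukov et al. (2022), and to nearly $n^{-1/2}$ under a non-degeneracy condition by Chernozhukov, Chetverikov and Koike (2023). Arunachalam and Yao (2022) treat regular positive spectrahedra. For arbitrary support functions and sub-Gaussian summands, the majorizing measure theorem gives a one-sided comparison up to a constant factor (Talagrand, 1987).

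**Convex functions with short descriptions.** Hundrieser et al. show that two neurons per layer can double the number of affine pieces. Thus $\log M$ can be of order $N$, and the bounds above then require $n$ to be polynomial in $N$. This suggests our question: *does the exponential gain in expressiveness cause an exponential loss in the central limit theorem?*

The epigraph of a maxout HyCNN is a projection of a polyhedron with $O(N)$ facets (Hertrich and Loho, 2024). Such lifts correspond to non-negative factorizations (Yannakakis, 1991; Gouveia, Parrilo and Thomas, 2013). Work on lifts and on input convex networks has produced size lower bounds for particular targets, most recently by Hertrich and Stargalla (2026).

Closest to this paper is Fawzi (2018, Theorem 2). He uses a non-negative factorization and hypercontractivity to compare rank-one sign matrices with Gaussian matrices, losing a factor $\log^{3/2}N$. A limit theorem needs the factor $1+o(1)$ and general summands. To our knowledge, none was available for projections of polytopes with $n$ polylogarithmic in $N$.

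**Contributions.** Normalize $\operatorname{Cov}S=I_d$. For a $\Lambda$-Lipschitz HyCNN $h$ and $k\ge\log(8Nn)$, Theorem 3.1 gives

$$\mathbb E h((1-\delta)Z)\le \mathbb E h(S)+\Lambda e^{-k},\qquad \mathbb E h((1-\delta)S)\le \mathbb E h(Z)+\Lambda e^{-k}.$$

Here $\delta$ is of order $(k^7/n)^{1/3}$, or $(k^5/n)^{1/2}$ if the third moments vanish. For support functions this yields convergence in Lévy distance at rate $\sqrt\delta$. These are the first two rates quoted above, in a weaker metric, with the size of a lift replacing the number of pieces. Proposition 3.5 shows that the Kolmogorov metric is unattainable.

The proof builds a signed coupling of $S$ and $Z$, in the spirit of pseudo-expectations and pseudo-calibration (Chan et al., 2016; Barak et al., 2019). We show that it is positive on product sets up to an exponentially small error. This step is a Lindeberg replacement for multilinear polynomials (Mossel, O'Donnell and Oleszkiewicz, 2010). The idea of tracking derivatives relative to the function value comes from local hyperconcentration (O'Donnell, Servedio and Tan, 2020; Kelley and Meka, 2022). Our test function makes the replacement errors multiplicative, which preserves exponentially small probabilities.

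**Paper organization.** Section 2 isolates the property of HyCNNs that we use. Section 3 states the limit theorem and its limits. Section 4 draws a consequence for optimal transport, and Section 5 lists what remains open. The longer proofs are in the supplementary material.

## 2 HyCNNs and Decomposable Convex Functions

**Architecture.** Number the hidden neurons $z_1,\dots,z_N$ layer by layer. Each has the form

$$z_j(x)=\overline\sigma\big(U_j^1(x),U_j^2(x)\big),\qquad U_j^c(x)=\sum_{i<j}V^c_{ji}z_i(x)+\langle w_j^c,x\rangle+b_j^c,$$

where $V_{ji}^c\ge0$ and the gate $\overline\sigma:\mathbb R^2\to\mathbb R$ is convex and componentwise non-decreasing. The output $h$ is an affine function plus a non-negative combination of neurons. This covers maxout and log-sum-exp gates, as well as the ICNNs of Amos, Xu and Kolter (2017). The weights may be arbitrarily large.

**Decomposability.** A kernel $K(x,y)$ has *rank at most $r$* if it is a sum of $r$ products $a(x)b(y)$ of Borel functions of arbitrary sign. We call $h:\mathbb R^d\to\mathbb R$ *$(N,r)$-decomposable* if there is a Borel map $g$ with

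$$h(x)-h(y)-\langle g(y),x-y\rangle=\sum_{j=1}^N K_j(x,y)\qquad\text{for all }x,y,\tag{1}$$

where each $K_j$ is non-negative and has rank at most $r$. Then $h$ is convex and $g(y)$ is a subgradient at $y$.

**Proposition 2.1.**

1. A HyCNN with $N$ hidden neurons is $(N,4)$-decomposable.
2. If $P$ is a linear image of a polytope with $N$ facets, then $h_P(x)=\max_{v\in P}\langle v,x\rangle$ is $(N,1)$-decomposable.
3. If $h$ is $(N,r)$-decomposable with $r\ge3$, and $\psi:\mathbb R\to\mathbb R$ is convex and non-decreasing, then $\psi\circ h$ is $(N+1,r)$-decomposable.

*Proof.* For the first part, let $\pi_j(y)$ be the least-norm subgradient of $\overline\sigma$ at $U_j(y)$. It is Borel, and its entries are non-negative by monotonicity. The kernel

$$E_j(x,y)=z_j(x)-z_j(y)-\langle\pi_j(y),U_j(x)-U_j(y)\rangle$$

is non-negative. As a function of $x$ it lies in the span of $1,z_j,U_j^1,U_j^2$. Define $g_j=\sum_c\pi_j^c\,(w_j^c+\sum_iV_{ji}^cg_i)$, and let $B_j$ be the left side of (1) for $(z_j,g_j)$. Then

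$$B_j(x,y)=E_j(x,y)+\sum_{c}\sum_{i<j}\pi_j^c(y)V_{ji}^cB_i(x,y).$$

By induction, each $B_j$ is a combination of $E_1,\dots,E_N$ with non-negative coefficients depending only on $y$. The same follows for the output.

For the second part, a translation of $P$ lets us write $P=\{Tv:Av\le c\}$ with $N$ inequalities. Let $v(x)$ and $\lambda(x)\ge0$ be the least-norm primal and dual optimizers for the objective $x$. Then $A^\top\lambda(x)=T^\top x$ and $\langle c,\lambda(x)\rangle=h_P(x)$. With $g(y)=Tv(y)$, the left side of (1) equals $\sum_j\lambda_j(x)\,(c-Av(y))_j$.

For the third part, multiply (1) by the right derivative $\psi'(h(y))\ge0$. Then add the non-negative kernel $\psi(h(x))-\psi(h(y))-\psi'(h(y))(h(x)-h(y))$, which has rank at most three. ∎

**Remark 2.2 (More lanes).** The same proof allows a different gate in each neuron. Gates with $\ell$ lanes give $r=\ell+2$.

## 3 Gaussian Approximation of HyCNNs

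Let $X_1,\dots,X_n$ be independent centered random vectors in $\mathbb R^d$ with covariances $\Sigma_i$. We assume

$$\frac1n\sum_{i=1}^n\Sigma_i=I_d,\qquad \big(\mathbb E|\langle X_i,v\rangle|^q\big)^{1/q}\le\kappa q|v|\quad\text{for all } i,\ v\in\mathbb R^d,\ q\ge2,\tag{2}$$

where $|\cdot|$ is the Euclidean norm. This forces $\kappa\ge1/2$. The first condition is a normalization, since decomposability is invariant under linear changes of variables. The coordinates of $X_i$ need not be independent.

Write $S=n^{-1/2}\sum_iX_i$ and $Z\sim\mathcal N(0,I_d)$. Set $\theta=1/2$ if $\mathbb EX_i^{\otimes3}=0$ for all $i$, and $\theta=1/3$ otherwise.

**The limit theorem.** The size of the network enters the following bound only through $k$.

**Theorem 3.1 (Central limit theorem).** There is an absolute constant $C$ with the following property. Assume (2). Let $h$ be $\Lambda$-Lipschitz and $(N,r)$-decomposable with $r\ge3$, let $k\ge\log(2Nrn)$, and suppose that

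$$\delta:=C\kappa^2(rk)^2\Big(\frac{rk}{n}\Big)^{\theta}\le\frac12 .$$

Then, with $\rho=1-\delta$, every convex, non-decreasing and $1$-Lipschitz $\psi$ satisfies

$$\mathbb E\psi(h(\rho Z))\le\mathbb E\psi(h(S))+\Lambda e^{-k},\qquad \mathbb E\psi(h(\rho S))\le\mathbb E\psi(h(Z))+\Lambda e^{-k}.\tag{3}$$

For HyCNNs with bounded $\kappa$, we can therefore take $\delta\to0$ as soon as $n\gg\log^7N$. For symmetric summands, $n\gg\log^5N$ suffices.

**Remark 3.2 (Why the theorem holds).** If $S$ and $Z$ had a coupling with $\mathbb E[S\mid Z]=\rho Z$ and $\mathbb E[Z\mid S]=\rho S$, then integrating (1) would give (3) for every convex function. Proposition 3.5 shows that no such coupling exists in general. We construct a signed one. It is almost non-negative on every non-negative kernel of small rank, so the error can be summed over the $N$ terms of (1).

**Corollary 3.3 (Means and distributions).** In the setting of Theorem 3.1, let $\Delta=2\delta\,\mathbb E|h(2Z)-h(Z)|+2\Lambda e^{-k}$. Then $|\mathbb Eh(S)-\mathbb Eh(Z)|\le\Delta$. Moreover, for all $t\in\mathbb R$ and $u>0$,

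$$\mathbb P(h(S)>t+u)\le\mathbb P(h(Z)>t)+2\Delta/u,$$

and the same holds with $S$ and $Z$ exchanged.

**Corollary 3.4 (Projections of polytopes).** Let $P\ni0$ be a linear image of a polytope with $N$ facets, with Gaussian width $w=\mathbb Eh_P(Z)>0$. Assume (2), and let $\delta\le1/2$ be as in Theorem 3.1 with $r=3$ and $k=\log(6Nn)$. Then

$$\Big|\mathbb E\max_{v\in P}\langle v,S\rangle-w\Big|\le3\delta w,$$

and the Lévy distance between $h_P(S)/w$ and $h_P(Z)/w$ is at most $\sqrt{6\delta}$.

For example, consider an assignment or transport problem whose cost vector is a sum of polylogarithmically many independent terms satisfying (2). Its expected optimal value is, to first order, the same as for Gaussian costs.

**Limits of the theorem.** The next examples address the dependence on $N$, the rate, the metric and the function class.

**Proposition 3.5.** Each of the following occurs for symmetric i.i.d. summands satisfying (2) with $\kappa=1$. Here $\psi$ is the identity and $c>0$ is absolute.

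1. For a maxout HyCNN with $N$ neurons, (3) fails for every $\rho\in[1/2,1]$ if $n\le c\log N$.
2. For large $n$ and a maxout HyCNN with $n^2+1$ neurons, (3) fails whenever $0\le1-\rho\le n^{-1/2}/12$.
3. For a maxout HyCNN with $n^2$ neurons, the Kolmogorov distance between $h(S)$ and $h(Z)$ is at least $1/2-o(1)$.
4. For the operator norm on $m\times m$ matrices, (3) fails for every $\rho\in[1/2,1]$ if $n\le m/100$.

The epigraph of the operator norm is given by one linear matrix inequality of size $2m$. Hence Theorem 3.1 does not extend to small semidefinite lifts.

## 4 Application: Neural Optimal Transport

Following Makkuva et al. (2020), Hundrieser et al. train a HyCNN potential with the semidual objective. Between the laws of $Z$ and $S$, its population version is

$$J(f)=\mathbb Ef(Z)+\mathbb Ef^*(S).$$

The squared Wasserstein distance is the supremum of $2d-2J(f)$ over convex $f$. Since $f^*(S)\ge\rho|S|^2-f(\rho S)$, Theorem 3.1 gives

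$$2d-2J(h)\le2\delta d+2\Lambda e^{-k}$$

for every $\Lambda$-Lipschitz HyCNN $h$ with $N$ neurons. The distance measured through HyCNN potentials thus obeys the central limit theorem even when the true distance does not.

To see the gap, take the rank-one summands of Proposition 3.5(4), with $d=m^2$ and $n=\lceil\sqrt m\rceil$. Then $S$ has rank at most $n$, and $\mathbb E\|Z\|_{\rm op}^2\le5m$. Every coupling therefore satisfies

$$\mathbb E\langle Z,S\rangle\le\sqrt n\,\mathbb E\big[\|Z\|_{\rm op}|S|\big]\le d\sqrt{5n/m}.$$

The true squared distance is $(2-o(1))d$, whereas HyCNNs with $N$ and $\Lambda$ polynomial in $d$ report at most $o(d)$.

## 5 Discussion and Limitations

The sign constraints that make a HyCNN convex also split its tangent gap into one non-negative low-rank term per neuron. This is why its exponentially many pieces do not obstruct Gaussian approximation.

Three limitations remain. First, we do not know whether $n^{-1/3}$ can be improved to $n^{-1/2}$ when the third moments do not vanish. Second, the power of $\log N$ is not known to be optimal; for Fawzi's particular problem, his direct argument gives a better exponent. Third, (2) concerns all directions, while the theorems for max-affine functions need moments only along the slopes. Our result therefore does not replace them when the number of pieces is small.

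# Supplementary Material

Appendix A constructs the signed coupling and proves that it is almost positive. Appendix B deduces the results of Section 3. The letters $c,C$ denote absolute constants that may change from line to line.

## A A Signed Coupling

Throughout, assume (2), fix $\delta\in(0,1/2]$, and put

$$\rho=1-\delta,\qquad p=1-\rho^2\ge\delta,\qquad \alpha=\rho/\sqrt{pn}.$$

### A.1 Technical lemmas

Let $\gamma$ be the law of $Z$. Write $\|\cdot\|$ for the norm of $L^2(\gamma)$ and $f=\sum_jf_j$ for the Hermite decomposition by degree. For $t\in[0,1]$, let

$$T_tf(y)=\mathbb Ef\big(ty+\sqrt{1-t^2}Z\big)=\sum_jt^jf_j(y).$$

We use three standard facts (O'Donnell, 2014, Chapters 9 and 11).

- **(G1)** The entries of $\nabla^mf_j$ have Hermite degree $j-m$, and $\int|\nabla^mf_j|^2d\gamma=m!\binom jm\|f_j\|^2$.
- **(G2)** $\|T_tf\|\le\|f\|_{L^{1+t^2}(\gamma)}$.
- **(G3)** A polynomial $Y$ of degree $m$ in Gaussian variables, or in independent signs, satisfies $\|Y\|_{L^q}\le(q-1)^{m/2}\|Y\|_{L^2}$ for $q\ge2$.

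Minkowski's inequality gives $\|(\sum_lY_l^2)^{1/2}\|_{L^q}^2\le\sum_l\|Y_l\|_{L^q}^2$. Hence (G3) also holds for Hilbert-valued polynomials. For the same reason, (2) implies that $\|LX_i\|_{L^q}\le\kappa q\|L\|_{\rm HS}$ for every linear map $L$ into a Hilbert space.

Let $G_i,G_i'\sim\mathcal N(0,\Sigma_i)$ be independent of each other and of the $X_i$, and let $\mathbb E'$ integrate the primed variables. On polynomials, define the commuting random operators

$$A_if=f+\alpha\langle X_i,\nabla f\rangle,\qquad W_if=\mathbb E'f\big(\cdot+\alpha(G_i+\mathrm iG_i')\big)=\sum_{m\ge0}\frac{\alpha^m}{m!}\langle H_{i,m},\nabla^mf\rangle .$$

Here $H_{i,m}=\mathbb E'(G_i+\mathrm iG_i')^{\otimes m}$ are the Wick powers of $G_i$. They are orthogonal for different $m$, and $\mathbb E\langle H_{i,m},B\rangle^2=m!\langle B,\Sigma_i^{\otimes m}B\rangle$ for symmetric tensors $B$. For a polynomial $b$, set

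$$F_i=A_1\cdots A_iW_{i+1}\cdots W_nT_{\sqrt p}\,b,\qquad i=0,\dots,n.$$

**Lemma A.1.** If $\Pi=\Pi_1\cdots\Pi_n$ with $\Pi_i\in\{\mathrm{Id},A_i,W_i\}$, then $\mathbb E\|\Pi T_{\sqrt p}b\|^2\le\|b\|^2$. Moreover, $F_0(y)=b(\rho G+\sqrt p\,y)$, where $G=n^{-1/2}\sum_iG_i\sim\gamma$.

*Proof.* Expand $\Pi f$ according to the number $m_i$ of derivatives taken by the $i$-th factor. By independence, different multi-indices give orthogonal terms. Adding the non-negative terms that are absent when $\Pi_i\ne W_i$ yields

$$\mathbb E\|\Pi f\|^2\le\sum_{\ell\ge0}\ \sum_{m_1+\dots+m_n=\ell}\frac{\alpha^{2\ell}}{m_1!\cdots m_n!}\int\Big\langle\nabla^\ell f,\Big(\bigotimes_i\Sigma_i^{\otimes m_i}\Big)\nabla^\ell f\Big\rangle d\gamma .$$

The tensor $\nabla^\ell f$ is symmetric and $\sum_i\Sigma_i=nI_d$. By the multinomial theorem and (G1), the right side equals

$$\sum_\ell\frac{(n\alpha^2)^\ell}{\ell!}\int|\nabla^\ell f|^2d\gamma=\sum_j(1+n\alpha^2)^j\|f_j\|^2.$$

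For $f=T_{\sqrt p}b$ this is $\|b\|^2$, because $p(1+n\alpha^2)=1$.

For the second claim, $F_0(y)=\mathbb E'b(\sqrt p\,y+\rho G+\rho(Z'+\mathrm iG'))$ with independent standard Gaussians $Z',G'$. Every non-constant monomial in $Z'+\mathrm iG'$ has mean zero. ∎

By Lemma A.1, the maps $b\mapsto F_i$ extend continuously to $L^2(\gamma)$, and the formula for $F_0$ persists. Define the random variable $Qb=\int F_n\,d\gamma$. Then $\mathbb E(Qb)^2\le\|b\|^2$, and for polynomial $b$,

$$Qb=\sum_{I\subseteq\{1,\dots,n\}}\Big(\frac{\rho}{\sqrt n}\Big)^{|I|}\Big\langle\mathbb E\nabla^{|I|}b(Z),\ \bigotimes_{i\in I}X_i\Big\rangle .\tag{4}$$

The signed coupling is the functional

$$\widetilde{\mathbb E}[a(x)b(z)]:=\mathbb E[a(S)\,Qb]$$

for square-integrable $a(S)$ and $b(Z)$. It is bilinear, so it extends unambiguously to finite sums of such products. It satisfies

$$\big|\widetilde{\mathbb E}[a(x)b(z)]\big|\le\|a(S)\|_{L^2}\|b\|.\tag{5}$$

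From (4) we have $Q1=1$, $Qz_l=\rho S_l$ and $\mathbb EQb=\mathbb Eb(Z)$. Gaussian integration by parts also gives $\mathbb E[S_lQb]=\rho\,\mathbb E[Z_lb(Z)]$. Therefore

$$\begin{aligned}\widetilde{\mathbb E}[a(x)]&=\mathbb Ea(S),&\qquad\widetilde{\mathbb E}[a(x)z_l]&=\rho\,\mathbb E[a(S)S_l],\\ \widetilde{\mathbb E}[b(z)]&=\mathbb Eb(Z),&\widetilde{\mathbb E}[x_lb(z)]&=\rho\,\mathbb E[Z_lb(Z)].\end{aligned}\tag{6}$$

### A.2 Almost positivity

**Proposition A.2.** There is an absolute constant $C_0$ with the following property. If $k\ge\max(6,\log n)$ is an integer and $C_0\kappa^2k^2(k/n)^\theta\le\delta\le1/2$, then every Borel $b:\mathbb R^d\to[0,1]$ satisfies

$$\mathbb E\max(-Qb,0)\le3e^{-k}.$$

*Proof.* Let $s=3$ if $\theta=1/3$ and $s=4$ if $\theta=1/2$. Then $X_i$ and $G_i$ have the same moments of order less than $s$, and $(1-\theta)/2=1/s\ge\theta/2$. Put $\zeta=4\kappa\alpha\sqrt k$ and $\varepsilon=k\zeta$. For $C_0\ge2$, the hypothesis implies $(k/n)^\theta\le k^{-2}$, and so

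$$\varepsilon\le4C_0^{-1/2}(k/n)^{1/s}\le4C_0^{-1/2}/k.\tag{7}$$

The constants $C$ below do not depend on $C_0$, which is chosen large at the end.

*Step 1: The test function.* Define a weaker Hilbert norm and a normalized mean by

$$\|f\|_*^2=\sum_j\omega_j\|f_j\|^2,\qquad\omega_j=4^{-j}\binom{k+j}{j}^{-1},$$

$$\nu(f)=\big(\|f\|_*^2+e^{-2k}\big)^{1/2},\qquad u(f)=\frac{\int f\,d\gamma+e^{-k}}{\nu(f)},\qquad\Phi(f)=e^{-6ku(f)}.$$

Since $\omega_0=1$, we have $|u|\le\sqrt2$ and $e^{-9k}\le\Phi\le e^{9k}$. If $\int f\,d\gamma\le-e^{-k}$, then $\Phi(f)\ge1$.

The function $u$ is a linear functional of norm $\sqrt2$ applied to the unit vector $(f,e^{-k})/\nu(f)$. Its Fréchet derivatives with respect to $\|\cdot\|_*$ therefore satisfy $\|D^ju(f)\|\le C\nu(f)^{-j}$ for $j\le4$. Consequently,

$$\|D^j\Phi(f)\|\le C\big(k/\nu(f)\big)^j\Phi(f),\qquad j\le4.\tag{8}$$

For an increment $Y$, put $\xi=k\|Y\|_*/\nu(f)$. We claim that

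$$\Big|\Phi(f+Y)-\sum_{j<s}\frac{D^j\Phi(f)[Y^{\otimes j}]}{j!}\Big|\le C\Phi(f)\big(\xi^s+e^{18k}\mathbf 1\{\xi>1/2\}\big).\tag{9}$$

If $\xi\le1/2$, then along the segment from $f$ to $f+Y$ we have $\nu\ge\nu(f)/2$, and $u$ changes by at most $C/k$. Thus $\Phi\le C\Phi(f)$ on the segment, and (9) follows from Taylor's theorem and (8). If $\xi>1/2$, use $\Phi(f+Y)\le e^{18k}\Phi(f)$ and bound each polynomial term by (8).

*Step 2: The Gaussian end.* By Lemma A.1, $F_0$ takes values in $[0,1]$. Let $\mu=\max(\int F_0\,d\gamma,e^{-k})\le1$. For $t\in[0,1]$, (G2) gives

$$\|T_{\sqrt t/2}F_0\|^2\le\mu^{2/(1+t/4)}\le\mu^{2-t/2}\le\mu^2e^{kt/2}.$$

The beta integral $\binom{k+j}{j}^{-1}=k\int_0^1t^j(1-t)^{k-1}dt$ then yields

$$\|F_0\|_*^2=k\int_0^1\|T_{\sqrt t/2}F_0\|^2(1-t)^{k-1}dt\le\frac{k}{k/2-1}\,\mu^2\le3\mu^2 .$$

Hence $\nu(F_0)\le2\mu$ and $u(F_0)\ge1/2$, that is,

$$\Phi(F_0)\le e^{-3k}\quad\text{almost surely.}\tag{10}$$

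*Step 3: The size of one increment.* Fix $i$ and a deterministic polynomial $f$ with $\|f\|\le e^{10k}$, and write $\nu=\nu(f)\ge e^{-k}$. By Hölder's inequality and $e^j\omega_j\le1$,

$$\sum_je^{j/k}\omega_j\|f_j\|^2\le\|f\|_*^{2-2/k}\|f\|^{2/k}\le e^{22}\nu^2 .$$

For $m\le j$, the weights satisfy

$$\binom jm\omega_{j-m}=4^m\binom{k+j}{m}\omega_j\le(4k)^me^{1+j/k}\omega_j.$$

Together with (G1), this gives

$$\frac1{m!}\sum_{l_1,\dots,l_m}\|\partial_{l_1}\cdots\partial_{l_m}f\|_*^2\le e^{23}(4k)^m\nu^2 .\tag{11}$$

Write $Y^A=A_if-f$ and $Y^W=W_if-f=\sum_{m\ge1}Y_m$, where $Y_m=\frac{\alpha^m}{m!}\langle H_{i,m},\nabla^mf\rangle$. Since $\|\Sigma_i\|_{\rm op}\le4\kappa^2$, (11) gives $\mathbb E\|Y_m\|_*^2\le C\zeta^{2m}\nu^2$.

Let $2\le q\le20k+4$. By (7), $\sqrt q\,\zeta\le1/2$ for large $C_0$, so the bounds from (G3) can be summed over $m$. For $Y^A$, use (2) and (11) with $m=1$. With $R=Y^W-Y_1$, we obtain

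$$\big(\mathbb E\|Y^A\|_*^q\big)^{1/q}+\big(\mathbb E\|Y^W\|_*^q\big)^{1/q}\le Cq\zeta\nu,\qquad\big(\mathbb E\|R\|_*^4\big)^{1/4}\le C\zeta^2\nu.\tag{12}$$

*Step 4: One replacement.* For either increment, (12) says that $\|\xi\|_{L^q}\le Cq\varepsilon$. Markov's inequality with $q=20k+4$, together with (7), gives for large $C_0$

$$e^{18k}\,\mathbb P(\xi>1/2)\le e^{18k}(Ck\varepsilon)^{20k+4}\le e^{-2k}(Ck\varepsilon)^4\le C\varepsilon^4 .$$

Both expected remainders in (9) are therefore at most $C\varepsilon^s\Phi(f)$.

The expected Taylor polynomials of $Y^A$ and $Y_1$ coincide, because these are the same linear function of $X_i$ and $G_i$, respectively. It remains to replace $Y_1$ by $Y_1+R$.

- The linear term is unchanged, as $\mathbb ER=0$.
- The quadratic term changes by at most $Ck^2\zeta^4\Phi(f)$, as $\mathbb E[Y_1\otimes R]=0$.
- The cubic term, present when $s=4$, changes by at most $Ck^3\zeta^4\Phi(f)$, by (8), (12) and Hölder's inequality.

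Thus $|\mathbb E\Phi(A_if)-\mathbb E\Phi(W_if)|\le C\varepsilon^s\Phi(f)$. The same expansion shows that $\mathbb E\Phi(W_if)\ge(1-C\varepsilon^2)\Phi(f)\ge\Phi(f)/2$. By (7), a large enough $C_0$ gives

$$\mathbb E\Phi(A_if)\le(1+k/n)\,\mathbb E\Phi(W_if).\tag{13}$$

*Step 5: Iteration.* First let $b$ be any polynomial with $\|b\|\le1$. Write $F_i=A_if$ and $F_{i-1}=W_if$, where $f$ omits the $i$-th operator and is independent of $(X_i,G_i)$. By Lemma A.1, $\mathbb P(\|f\|>e^{10k})\le e^{-20k}$. On this event use $\Phi\le e^{9k}$, and off it use (13) conditionally on $f$. This gives

$$\mathbb E\Phi(F_i)\le(1+k/n)\,\mathbb E\Phi(F_{i-1})+e^{-11k}.$$

Since $n\le e^k$, it follows that

$$\mathbb E\Phi(F_n)\le e^k\big(\mathbb E\Phi(F_0)+e^{-10k}\big).$$

The function $\Phi$ is bounded and continuous on $L^2(\gamma)$. By Lemma A.1, the last inequality therefore passes from Hermite truncations to our $[0,1]$-valued $b$. With (10),

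$$\mathbb P(Qb\le-e^{-k})\le\mathbb E\Phi(F_n)\le2e^{-2k}.$$

Finally, Cauchy–Schwarz and $\mathbb E(Qb)^2\le1$ give $\mathbb E\max(-Qb,0)\le e^{-k}+\sqrt2e^{-k}$. ∎

The next lemma passes from product sets to kernels of small rank.

**Lemma A.3.** Under the hypotheses of Proposition A.2, let $K$ be a kernel of rank at most $r$ with values in $[0,1]$. Then, for every integer $m\ge1$,

$$\widetilde{\mathbb E}[K]\ge-\frac{2r}{m}-3m^re^{-k}.$$

*Proof.* We may assume that the rank is exactly $r\ge1$, and use the classical maximal-volume basis. Choose points with $|\det(K(x_i,z_j))_{i,j\le r}|$ at least half its supremum. The functions $b_l=K(x_l,\cdot)$ span all rows of $K$. By Cramer's rule, $K(x,z)=\sum_la_l(x)b_l(z)$ with Borel coefficients $|a_l|\le2$.

Partition $[0,1]^r$ into $m^r$ cubes of side $1/m$. Let $B$ range over their non-empty preimages under $(b_1,\dots,b_r)$, and pick $z_B\in B$. Then

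$$K(x,z)=\sum_BK(x,z_B)\mathbf 1_B(z)+\sum_{l=1}^ra_l(x)e_l(z),$$

where $e_l=b_l-b_l(z_B)$ on $B$, so that $|e_l|\le1/m$. Since $0\le K(\cdot,z_B)\le1$, Proposition A.2 bounds the contribution of each term of the first sum below by $-3e^{-k}$. By (5), each term of the second sum contributes at least $-2/m$. ∎

## B Omitted Proofs

### B.1 Proof of Theorem 3.1

*Reductions.* By Proposition 2.1, we may replace $h$ by $\psi\circ h$ and $N$ by $N+1$. After this, $Nrn\le e^k$. We also normalize $\Lambda=1$ and $h(0)=0$, so that $|g|\le1$.

Subtract (1) at $y$ from (1) at $0$. The resulting affine functions of $x$ have slopes $g(y)-g(0)$ and lie in a fixed space of dimension at most $Nr$. These slopes thus span a subspace $V$ with $\dim V\le Nr$. As $h$ is the supremum of its tangent planes,

$$h(x)=h(x_V)+\langle g(0),x-x_V\rangle,$$

where $x_V$ is the orthogonal projection of $x$ onto $V$. The linear term has mean zero in every expectation in (3), and the projected summands satisfy (2) on $V$. If $V=\{0\}$, there is nothing to prove. We may therefore assume $1\le d\le Nr$.

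Put $\eta=e^{-k}$. Since $\delta\le1/2$, we have $\kappa^2\le n\le1/\eta$. By enlarging the constant in the theorem, we may also assume that $\eta$ is below any given absolute constant.

*The two tangent gaps.* Consider

$$D_1(x,z)=h(x)-h(\rho z)-\langle g(\rho z),x-\rho z\rangle,\qquad D_2(x,z)=h(z)-h(\rho x)-\langle g(\rho x),z-\rho x\rangle .$$

By (6), the inner products vanish under $\widetilde{\mathbb E}$. Hence

$$\widetilde{\mathbb E}[D_1]=\mathbb Eh(S)-\mathbb Eh(\rho Z),\qquad\widetilde{\mathbb E}[D_2]=\mathbb Eh(Z)-\mathbb Eh(\rho S).$$

It suffices to show $\widetilde{\mathbb E}[D]\ge-\eta$ for $D\in\{D_1,D_2\}$.

*Truncation.* Let $\Omega$ be the centered ball of radius $R=\eta^{-6}$. The kernel $D$ is a sum of $d+2$ products whose factors are bounded by $2(1+|\cdot|)$. Each factor has $L^2$ norm at most $4\sqrt d$.

By (2) and independence, $\mathbb ES_l^4\le C\kappa^4$. Thus $\||S|^2\|_{L^2}\le C\kappa^2d$, and the same holds for $Z$. Outside $\Omega$, each factor is at most $4|\cdot|^2/R$, so its restriction there has $L^2$ norm at most $C\kappa^2d/R$. By (5),

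$$\big|\widetilde{\mathbb E}[D]-\widetilde{\mathbb E}[D\mathbf 1_{\Omega\times\Omega}]\big|\le C\kappa^2d^{5/2}/R\le C\eta^{5/2}.$$

*Summing over the kernels.* On $\Omega\times\Omega$ we have $D\le4R$. By (1), $D\mathbf 1_{\Omega\times\Omega}$ is therefore a sum of $N$ kernels of rank at most $r$ with values in $[0,4R]$.

If the constant in the theorem is large enough, Proposition A.2 applies with $\lceil20rk\rceil$ in place of $k$. Lemma A.3 with $m=\lceil\eta^{-9}\rceil\le\eta^{-10}$ then gives

$$\widetilde{\mathbb E}[D\mathbf 1_{\Omega\times\Omega}]\ge-4RN\big(2r\eta^9+3\eta^{10r}\big)\ge-C\eta^2 .$$

Altogether, $\widetilde{\mathbb E}[D]\ge-C\eta^2\ge-\eta$. ∎

### B.2 Proofs of the corollaries

*Proof of Corollary 3.3.* Let $\psi$ be as in Theorem 3.1. The function $\Gamma(t)=\mathbb E\psi(h(tZ))$ is convex. Applying the first inequality in (3) to $h$ and the second to $h(\cdot/\rho)$ gives

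$$\Gamma(\rho)-\Lambda e^{-k}\le\mathbb E\psi(h(S))\le\Gamma(1/\rho)+2\Lambda e^{-k}.$$

Since $1/\rho\le1+2\delta\le2$, convexity bounds both $\Gamma(1)-\Gamma(\rho)$ and $\Gamma(1/\rho)-\Gamma(1)$ by

$$2\delta|\Gamma(2)-\Gamma(1)|\le2\delta\,\mathbb E|h(2Z)-h(Z)|.$$

Hence $|\mathbb E\psi(h(S))-\mathbb E\psi(h(Z))|\le\Delta$. Taking $\psi$ to be the identity gives the first claim. For the second, apply this bound to the two hinge functions in

$$\mathbf 1\{y>t+u\}\le\frac{(y-t)_+-(y-t-u)_+}{u}\le\mathbf 1\{y>t\}.\qquad∎$$

*Proof of Corollary 3.4.* As $h_P$ is non-negative and homogeneous, $\mathbb E|h_P(2Z)-h_P(Z)|=w$. For $v\in P$ we have $w\ge\mathbb E\langle v,Z\rangle_+=|v|/\sqrt{2\pi}$, so $\Lambda\le\sqrt{2\pi}\,w$. Since $e^{-k}\le1/(6n)\le\delta/6$, it follows that $\Delta\le3\delta w$. Now apply Corollary 3.3 with $u=\sqrt{6\delta}\,w$. ∎

### B.3 Proof of Proposition 3.5

In each example, (2) with $\kappa=1$ follows from (G3).

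*Part 1.* Let $X_i$ be uniform on $\{\pm1\}^d$ and $h(x)=\max_lx_l$. This function needs $d-1$ neurons and has $\Lambda=1$. We have $h(S)\le\sqrt n$, while $\mathbb Eh(\rho Z)\ge c\sqrt{\log d}$.

*Part 2.* Let $d=n^2$ and $X_i=R_iZ_i$, where $Z_i\sim\gamma$ and $R_i$ is independent and uniform on $\{0,\sqrt2\}$. Then $S$ has the law of $\sqrt V Z$, where $V=n^{-1}\sum_iR_i^2$ is independent of $Z$ and $\sqrt n(V-1)$ is asymptotically standard normal.

Let $\mu=\sqrt{2/\pi}$ and $h(x)=(\|x\|_1-\mu d)_+$. This function needs $d+1$ neurons and has $\Lambda=n$. Also $\mathbb Eh(Z)\le(\operatorname{Var}\|Z\|_1)^{1/2}\le n$.

For large $n$, the event $V\ge1+n^{-1/2}$ has probability at least $c$, and on it $\rho\sqrt V-1\ge\frac29n^{-1/2}$. By Jensen's inequality,

$$\mathbb Eh(\rho S)\ge\mu d\,\mathbb E(\rho\sqrt V-1)_+\ge cn^{3/2}>\mathbb Eh(Z)+\Lambda .$$

*Part 3.* Use the same summands and $h=\|\cdot\|_1$. Then

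$$\|Z\|_1=\mu d+O_{\mathbb P}(n),\qquad\|\sqrt VZ\|_1=\mu d+\mu d(\sqrt V-1)+O_{\mathbb P}(n).$$

The probability that $h\le\mu d+n^{5/4}$ therefore tends to $1$ under $Z$ and to $1/2$ under $S$.

*Part 4.* Let $X_i=u_iv_i^\top$ with independent uniform $u_i,v_i\in\{\pm1\}^m$. Then

$$\mathbb E\|S\|_{\rm op}\ge\mathbb E[u_1^\top Sv_1]/m=m/\sqrt n\ge10\sqrt m.$$

On the other hand, $\Lambda=1$, and the standard Gaussian bound gives $\mathbb E\|Z\|_{\rm op}\le2\sqrt m$. So the second inequality in (3) fails for $\rho\ge1/2$. ∎
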